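# Size Bounds for Multi-Row Formulations of Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give smaller replacements for the two multi-row formulations of Vielma, Ahmed and Nemhauser, with exactly the same strength. For $S$ equally likely scenarios, a fixed risk level and a fixed number $r\ge2$ of rows, the sizes fall from $O(S^r)$ to $O(S^{\lceil r/2\rceil}\log S)$ and from $O(S^{r+1})$ to $O(S^{r/2+1}\log S)$. In the worst case, every linear extended formulation of either relaxation needs $S^{\lceil r/2\rceil-o(1)}$ inequalities, so the first exponent is optimal. For $r\ge4$ we also determine the optimal exponent of the first relaxation under arbitrary scenario probabilities.

*Keywords:* Probabilistic Constraints, Mixed Integer Linear Programming, Extended Formulations, Extension Complexity

## 1. Introduction

We study how large a strong Mixed Integer Linear Programming (MILP) formulation of a joint probabilistic constraint must be. The set of interest is $Q:=\{x\in\mathbb R^d:\mathbb P(x\ge\xi)\ge1-\delta\}$, where $\delta\in(0,1)$ and $\xi$ is drawn uniformly from a list of scenarios $\xi^1,\dots,\xi^S\in\mathbb R^d_+$. Let $k:=\lfloor\delta S\rfloor$ and assume $k\ge2$. The usual formulation [13] is

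$$\sum_{s=1}^S z_s\le k,\qquad z\in\{0,1\}^S,\qquad x\ge(1-z_s)\xi^s\quad\forall s.\tag{1}$$

Valid inequalities for (1) are developed in [1, 3, 9, 11, 17], mostly from a single row. Compact convex hull formulations are known for one row and for totally ordered scenarios [9]. The multi-row hull descriptions in [7, 10] omit the cardinality constraint. One can also enumerate the $(1-\delta)$-efficient points [4], of which there may be $\Theta(k^{d-1})$. When $d$ is part of the input, optimization over $Q$ is NP-hard [11].

Vielma, Ahmed and Nemhauser [15] convexify a set $D$ of $r$ rows at a time. Let $Q^D\subset\mathbb R^D\times\{0,1\}^S$ be defined by (1) restricted to these rows. Let $v_D(g):=\{s:g\ngeq\xi^s_D\}$ and

$$G_D:=\Big\{g\in\prod_{j\in D}\{\xi_j^s\}_{s=1}^S:|v_D(g)|\le k\Big\},$$

$$P^D:=\operatorname{conv}\{(g,\mathbf 1_{v_D(g)}):g\in G_D\}+\mathbb R_+^D\times\mathbb R_+^S,\qquad R^D:=\Big\{(x,z)\in P^D:z\le\mathbf 1,\ \sum_sz_s\le k\Big\}.$$

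We call formulations (3) and (4) of [15] *Ext* and *Proj*. The main result of [15], Proposition 5 there, is that the Linear Programming (LP) relaxation of Ext enforces exactly $(x_D,z)\in\operatorname{conv}(Q^D)$ for each selected $D$. The LP relaxation of Proj enforces $(x_D,z)\in R^D$. Both keep only the least point of $G_D$ with each violated set, which does not change $P^D$. We know of no improvement in the exponents of their sizes for $r\ge2$ and general data.

This paper roughly halves both exponents and proves unconditional lower bounds. Size means the number of variables and constraints for one set $D$. The number $r\ge2$ is fixed throughout, and hidden constants depend on it.

| Relaxation | Size in [15] | New size | Worst-case lower bound ($\delta$ and $\varepsilon>0$ fixed, $S$ large) |
|---|---|---|---|
| $R^D$ (Proj) | $O(S+k^r)$ | $O(S+k^{\lceil r/2\rceil}\log k)$ | $S^{\lceil r/2\rceil-\varepsilon}$ |
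| $\operatorname{conv}(Q^D)$ (Ext) | $O(Sk^r)$ | $O(Sk+k^{r/2+1}\log k)$ | $S^{\lceil r/2\rceil-\varepsilon}$ |

The exponent for $R^D$ is thus settled. For $\operatorname{conv}(Q^D)$ the exponents still differ, by $1/2$ for odd $r$ and by $1$ for even $r$. With arbitrary probabilities and $r\ge4$, we show that the exponent for $R^D$ is larger and determine it. For even $r$ it is $(3r-2)/4$.

The closest algorithmic work is the $O(S^2\log S)$ method of Chan and Har-Peled [2] for smallest enclosing rectangles with outliers, whose perimeter version is a special case with four rows. Our first construction builds on their idea of compressing some coordinates while subdividing the others. The second uses the partition of Overmars and Yap [12]. The lower bounds use rectangle covers [16] and a subspace version of the density arguments of [6, 8].

Section 2 presents the formulations, Section 3 proves the lower bound, and Section 4 treats arbitrary probabilities.

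## 2. New Formulations

Both formulations are network flow models built on ranks. For each $j\in D$, sort the scenarios by nonincreasing $\xi^s_j$, breaking ties arbitrarily, and let $\pi_j(s)\in\{1,\dots,S\}$ be the rank of $s$. For $t\in\mathbb Z_+^D$ define

$$V(t):=\{s:\pi_j(s)\le t_j\text{ for some }j\in D\},\qquad T:=\{t\in\mathbb Z_+^D:|V(t)|\le k\}.$$

Since $k<S$, we have $T\subset\{0,\dots,k\}^D$. For $t\in T$, let $g_j(t)$ be the value of rank $t_j+1$ in row $j$. It depends only on $t_j$.

**Proposition 1.** *We have $P^D=\operatorname{conv}\{(g(t),\mathbf 1_{V(t)}):t\in T\}+\mathbb R_+^D\times\mathbb R_+^S$. Moreover, $(x,z)\in Q^D$ if and only if $z$ is binary, $\sum_sz_s\le k$ and $(x,z)\ge(g(t),\mathbf 1_{V(t)})$ for some $t\in T$.*

*Proof.* For $t\in T$ we have $g(t)\ge0$ and $v_D(g(t))\subset V(t)$. Conversely, if $|v_D(x)|\le k$, then $t_j:=|\{s:\xi_j^s>x_j\}|$ gives $V(t)=v_D(x)$ and $g(t)\le x$. These two facts give the two directions of each claim. □

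**Example 1.** *Let $S>rk$. Take the scenarios $ie_j$ for $1\le i\le k$ and $j\in D$, and let all others be zero. Then $T=\{t:\sum_jt_j\le k\}$. Ext and Proj use $\binom{k+r}{r}$ disjuncts, so their sizes in the table are attained. The number of efficient points is $\binom{k+r-1}{r-1}$.*

A *box* $I=\prod_{j\in C}I_j$, with $C\subset D$, is a product of integer intervals. Scenario $s$ *crosses* $I$ in row $j$ if $\min I_j<\pi_j(s)\le\max I_j$. Let $E(I)$ be the set of scenarios that cross $I$ in some row. If $s\notin E(I)$, its membership in $V(t)$ does not change as $t_C$ varies in $I$. *Cutting* row $j$ at $s$ means separating the integers below $\pi_j(s)$ from the others.

Let $\kappa$ be the least power of two above $k$. The *dyadic cubes* arise from $I_0:=\{0,\dots,\kappa-1\}^C$ by repeatedly halving all sides. A cube $I$ with $a$ integers on each side has $|E(I)|<ra$, and $E(I')\subset E(I)$ for each child $I'$.

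Finally, consider a grid with $c$ axes, each divided into at most $n$ intervals. A *diagonal* is a maximal set of cells whose index vectors differ by multiples of $\mathbf 1$. There are at most $cn^{c-1}$ diagonals, each with at most $n$ cells. Along a diagonal, every point of an earlier cell is componentwise below every point of a later cell.

We use acyclic networks in which each arc $e$ has a label $(g^e,z^e)\in\mathbb R^D\times\mathbb R^S$. Parallel arcs are allowed, and unspecified label entries are zero. A network *generates* the set of label sums of its source–sink paths.

**Proposition 2.** *The set $\{(g(t),\mathbf 1_{V(t)}):t\in T\}$ is generated by a network with $O(k^{\lceil r/2\rceil})$ arcs if $r$ is odd and $O(k^{r/2}\log k)$ arcs if $r$ is even.*

*Proof.* Split $D$ into $A$ and $B$ with $|A|=\lceil r/2\rceil$ and $|B|=\lfloor r/2\rfloor$. A path will choose $t_B$ first. It then determines $t_A$ by bisection, while gradually forgetting $t_B$.

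Let $I$ be a dyadic cube of side $a$ in the coordinates $A$. Cut every row of $\{0,\dots,\kappa-1\}^B$ at every scenario of $E(I)$. This gives a grid $\mathcal J(I)$ with at most $ra$ intervals per row. The *state* of $t_B$ at $I$ is $(I,J,\Theta)$, where $J\in\mathcal J(I)$ is the cell containing $t_B$ and

$$\Theta:=\{t_A\in I:(t_A,t_B)\in T\}.$$

The inner nodes are the distinct states with $\Theta\ne\emptyset$. There are three kinds of arcs.

1. For each $t_B$ whose state at $I_0$ is a node, an arc joins the source to that node. Its label contains $g_B(t)$ and the indicator of $V(t)\setminus E(I_0)$. Both depend only on $t_B$.
2. For each child $I'$ of $I$ that meets $\Theta$, an arc joins $(I,J,\Theta)$ to $(I',J',\Theta\cap I')$. Here $J'$ is the cell of the coarser grid $\mathcal J(I')$ that contains $J$. The label is the indicator of $V(t)\cap(E(I)\setminus E(I'))$. It is the same for all $t\in I'\times J$, since these scenarios cross neither $I'$ nor $J$.
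3. If $I=\{t_A\}$, an arc with label $g_A(t)$ joins $(I,J,\Theta)$ to the sink.

Arcs of the second kind take the state of $t_B$ at $I$ to its state at $I'$. Hence the paths correspond exactly to the points $t\in T$. Since $E(\{t_A\})=\emptyset$, the labels on the path of $t$ sum to $(g(t),\mathbf 1_{V(t)})$.

To count nodes, fix $I$. The number $|V(t)\setminus E(I)|$ depends only on $t_B$. Once $J$ is given, $|V(t)\cap E(I)|$ depends only on $t_A$ and is less than $ra$. So $\Theta$ is determined by $J$ and

$$\beta(t_B):=\min\{k-|V(t)\setminus E(I)|,\ ra\},$$

and $\beta\ge0$ at every node. The function $\beta$ is nonincreasing. Therefore the pairs $(J,\beta)$ on one diagonal of $\mathcal J(I)$ can be listed so that $J$ never moves back and $\beta$ never increases. At most $2ra$ of them have $\beta\geq0$.

There are $O(a^{|B|-1})$ diagonals, so $I$ contributes $O(a^{|B|})$ nodes, each with at most $2^{|A|}$ outgoing arcs. The number of arcs is

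$$O\Big(\kappa^{|B|}+\sum_{a=1,2,4,\dots,\kappa}(\kappa/a)^{|A|}a^{|B|}\Big),$$

which is the stated bound. □

To obtain $\operatorname{conv}(Q^D)$ we must also allow $z_s=1$ for satisfied scenarios.

**Proposition 3.** *The set $\{(g(t),z):t\in T,\ z\in\{0,1\}^S,\ z\ge\mathbf 1_{V(t)},\ \sum_sz_s\le k\}$ is generated by a network with $O(Sk+k^{r/2+1})$ arcs if $r\ge3$ and $O(Sk+k^2\log k)$ arcs if $r=2$.*

*Proof.* Number the rows $1,\dots,r$. We describe a procedure that chooses $(t,z)$. Its memory states are the nodes and its choices are the arcs. Choosing $z_s=1$ contributes the corresponding unit vector to the label, and choosing $t_j$ contributes $g_j(t)$.

The procedure fixes the $z_s$ one at a time. It stores the minimum $\beta$ of the unused budget and the number of unfixed $z$ variables, and it allows $z_s=1$ only if $\beta\ge1$. If $n$ variables remain after $z_s$ is fixed, the new value is $\min\{\beta-z_s,n\}$. We use dyadic cubes in all $r$ coordinates, and we let $a^*$ be the power of two in $[\sqrt\kappa,2\sqrt\kappa)$.

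*Stage 1.* Fix $z_s$ freely for all $s\notin E(I_0)$. No such $s$ lies in $V(t)$ for $t\in I_0$. This takes $O(Sk)$ arcs.

*Stage 2.* Start at $I_0$. While the current cube $I$ has side $a>a^*$, choose a child $I'$ and fix $z_s$ for $s\in E(I)\setminus E(I')$. Require $z_s=1$ if $s\in V(t)$ for $t\in I'$. The memory holds $I'$, the position in a list of $O(a)$ scenarios, and $\beta<ra$. The number of arcs is $O(\sum_{a>a^*}(\kappa/a)^ra^2)$, summed over powers of two up to $\kappa$. This is $O(k^{r/2+1})$ for $r\ge3$ and $O(k^2\log k)$ for $r=2$.

*Stage 3.* The current cube $I$ has side $a^*$. Cut each row $j$ at every scenario that crosses $I$ in some row $i<j$, and choose a cell $J$ of the resulting grid on $I$. No scenario crosses $J$ in two rows. Over all $I$ there are $O(k^{r/2})$ such cells, because $J_1,\dots,J_{j-1}$ determine the cuts in row $j$ and leave at most $\kappa/a^*+ra^*$ choices for $J_j$.

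Fix $z_s$ for $s\in E(I)\setminus E(J)$ as in Stage 2. Then, for each row $j$ in turn, scan $u\in J_j$ in increasing order and do the following.

- If the scenario $s$ of rank $u$ crosses $J$ in row $j$, fix $z_s$. Require $z_s=1$ if $t_j$ has not yet been chosen, or if $s\in V(J^-)$, where $J^-$ is the least point of $J$.
- Then, if $t_j$ has not yet been chosen and $u\le k$, optionally choose $t_j=u$.

The value $t_j$ must be chosen by the end of its scan. A scenario crossing $J$ in row $j$ lies in $V(t)$ exactly when $s\in V(J^-)$ or $\pi_j(s)\le t_j$. So the requirements say precisely that $z\ge\mathbf 1_{V(t)}$. The counter enforces $\sum_sz_s\le k$, which also gives $t\in T$.

For each $J$, the memory holds one of $O(a^*)$ positions, one bit, and $\beta<ra^*$. Stage 3 therefore takes $O(k^{r/2+1})$ arcs. □

### 2.1. Formulation Strength

Let $\mathcal D$ be a family of row sets covering $\{1,\dots,d\}$. Given a network for each $D\in\mathcal D$, consider

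$$y^D\ge0\text{ is a unit source–sink flow}\qquad\forall D\in\mathcal D\tag{2a}$$

$$x_D\ge\sum_ey_e^Dg^e\qquad\forall D\in\mathcal D\tag{2b}$$

$$z\ge\sum_ey_e^Dz^e\qquad\forall D\in\mathcal D\tag{2c}$$

$$\sum_sz_s\le k,\qquad z\in\{0,1\}^S.\tag{2d}$$

With the networks of Proposition 2 we call this formulation *Net-Proj*. With those of Proposition 3, and equality in (2c), we call it *Net-Ext*.

**Proposition 4.** *Net-Proj and Net-Ext are valid formulations of $Q$. Their LP relaxations have the same projections onto $(x,z)$ as those of Proj and Ext, respectively.*

*Proof.* The unit flows of an acyclic network are the convex combinations of its source–sink paths. By Propositions 1–3, the projections are described by $(x_D,z)\in R^D$ and by $(x_D,z)\in\operatorname{conv}(Q^D)$, respectively, for all $D\in\mathcal D$.

Both contain all solutions of (1). Conversely, both imply $x\ge0$. If $z_s=0$, then every path with positive weight has $s\notin V(t)$, so $x_D\ge\xi^s_D$ for every $D$. Thus a point with binary $z$ satisfies (1). □

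Taking $D=\{1,\dots,d\}$ in Net-Proj and keeping only (2a) and (2b) gives the following.

**Corollary 5.** *For fixed $d\ge2$, the set $\operatorname{conv}(Q)\subset\mathbb R^d$ has an extended formulation of size $O(k^{\lceil d/2\rceil}\log k)$.*

## 3. Lower Bounds

Let $\operatorname{xc}(R)$ be the least number of inequalities in a linear extended formulation of $R$. Call a polyhedron $R$ *admissible* if

$$\{(g,\mathbf 1_{v_D(g)}):g\in G_D\}\subset R\subset R^D.$$

Both $R^D$ and $\operatorname{conv}(Q^D)$ are admissible.

**Theorem 6.** *Fix $r\ge2$, $\delta\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $S$ there is an instance with $d=|D|=r$ and $S$ equally likely scenarios in which every admissible $R$ has $\operatorname{xc}(R)\ge S^{\lceil r/2\rceil-\varepsilon}$.*

We use the following form of the bound of Yannakakis [16]. Form a matrix by evaluating affine functions that are nonnegative on a polytope $\Phi$ at points of $\Phi$. Then its positive entries can be covered by $\operatorname{xc}(\Phi)+1$ *rectangles*, that is, submatrices without zeros. Indeed, by Farkas' lemma each function is a nonnegative combination of the constant $1$ and the slacks of the extended formulation.

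We first give a criterion for a matrix to need many rectangles. We then construct functions meeting the criterion, and finally realize them on a face of $R$.

### 3.1. Rectangle Covers

Let $\mathbb F$ be the field of prime order $p$ and let $\Lambda_0$ be a finite vector space over $\mathbb F$. We view $\Lambda_0^n$ as the set of matrices with $n$ columns in $\Lambda_0$. For $w\ge1$ and $0<\gamma<1/2$, call $F:\Lambda_0^M\to\mathbb R_+$ *$(w,\gamma)$-hard* if $F(0)>0$ and the following holds:

> For all subspaces $\Lambda'\subset\Lambda_0$ of codimension less than $w$ and $\mathcal Z\subset\mathbb F^M$ of dimension less than $w/\gamma$, some $Y\in(\Lambda')^M$ satisfies $F(Y)=0$ and $Y\zeta=0$ for all $\zeta\in\mathcal Z$.

**Proposition 7.** *Let $F$ be $(w,\gamma)$-hard, and let $m=p^N$ satisfy $m^{\gamma/2}>|\Lambda_0|^M$. Let $\mathcal X\subset\Lambda_0^N$ have density $\varrho$. Covering the positive entries of $(F(XU))_{X\in\mathcal X,\,U\in\mathbb F^{N\times M}}$ requires at least $\varrho|\Lambda_0|^{-M}m^{(1-2\gamma)w}$ rectangles.*

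*Proof.* Use the uniform probability measure on $\Lambda_0^N\times\mathbb F^{N\times M}$. Call $(X,U)$ *special* if $X\in\mathcal X$ and $XU=0$. Special entries are positive. Since $U\mapsto XU$ is linear, they have measure at least $\varrho|\Lambda_0|^{-M}$. It suffices to show that the set $\Sigma$ of special pairs in one rectangle has measure at most $m^{-(1-2\gamma)w}$. Suppose otherwise.

A *restriction* fixes $\alpha X\in\mathbb F^N$ for all $\alpha$ in a subspace $\mathcal A\subset\Lambda_0^*$, and fixes $U\zeta\in\mathbb F^N$ for all $\zeta$ in a subspace $\mathcal Z\subset\mathbb F^M$. The part $\Sigma'$ of $\Sigma$ that obeys it has measure at most $m^{-\dim\mathcal A-\dim\mathcal Z}$. Choose a restriction maximizing

$$\Pr(\Sigma')\,m^{2\gamma\dim\mathcal A+(1-\gamma)\dim\mathcal Z}.$$

Comparison with the trivial restriction gives $(1-2\gamma)\dim\mathcal A+\gamma\dim\mathcal Z<(1-2\gamma)w$. Hence $\dim\mathcal A<w$ and $\dim\mathcal Z<w/\gamma$.

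Draw $X$ and $U$ independently from the two marginals of the uniform distribution on $\Sigma'$. Then $(X,U)$ lies in the rectangle. There are pairs $(X',U)$ and $(X,U')$ in $\Sigma'$. So $\alpha XU=\alpha X'U=0$ for $\alpha\in\mathcal A$, and $XU\zeta=XU'\zeta=0$ for $\zeta\in\mathcal Z$. Thus $XU$ lies in $\mathcal G:=\mathcal A^\perp\otimes\mathcal Z^\perp$.

The dual of $\mathcal G$ is $(\Lambda_0^*/\mathcal A)\otimes(\mathbb F^M/\mathcal Z)$. So every nonzero linear functional on $\mathcal G$ has the form $Y\mapsto\sum_{i=1}^\rho\alpha_iY\zeta_i$, where $\rho\ge1$, the $\alpha_i$ are independent modulo $\mathcal A$, and the $\zeta_i$ are independent modulo $\mathcal Z$. By maximality, $(\alpha_iX)_i$ takes each value with probability at most $m^{-2\gamma\rho}$, and $(U\zeta_i)_i$ takes each value with probability at most $m^{-(1-\gamma)\rho}$. Cauchy–Schwarz and Parseval's identity on $\mathbb F^{\rho N}$ (Lindsey's lemma) give

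$$\Big|\mathbb E\exp\Big(\tfrac{2\pi\mathrm i}{p}\sum_i\alpha_iXU\zeta_i\Big)\Big|\le\big(m^\rho m^{-2\gamma\rho}m^{-(1-\gamma)\rho}\big)^{1/2}\le m^{-\gamma/2}<\frac1{|\mathcal G|}.$$

By Fourier inversion, $XU$ takes every value in $\mathcal G$ with positive probability. But $F$ has a zero in $\mathcal G$, so the rectangle contains a zero. This is a contradiction. □

### 3.2. Local Functions

Fix $L\ge1$ and let

$$\Lambda:=\Big\{(\lambda_1,\dots,\lambda_r)\in(\mathbb F^L)^r:\sum_j\lambda_j=0\Big\}.$$

We call $\lambda_j$ *block* $j$. Its *height* is $L$ minus its number of leading zeros. A *window* consists of the first $\ell$ positions of one block and the first $L+1-\ell$ positions of another, where $1\le\ell\le L$. In particular, every block lies in a window.

For a subspace $\Lambda_0\subset\Lambda$, blocks and windows specify sets of rows of the matrices in $\Lambda_0^n$. A function on $\Lambda_0^n$ is *local* if it is a sum of functions that each depend on one window. If $F$ is local, so is $X\mapsto F(XU)$.

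Given a subspace $\Lambda'\subset\Lambda$, let $q_j$ be the largest height of block $j$ on $\Lambda'$. A set $G\ni j$ of blocks is *closed for $j$* if

- some relation $\sum_{i\in G}c_i\lambda_i=0$, with $c_i\in\mathbb F$ and $c_j\ne0$, holds on $\Lambda'$, and
- $q_i+q_{i'}\le L$ for all $i\in G$ and $i'\notin G$.

**Proposition 8.** *If $\Lambda'$ has codimension less than $\lceil r/2\rceil L$ in $\Lambda$, there is a block $j$ with $q_j>0$ such that every set closed for $j$ has more than $r/2$ elements.*

*Proof.* Let $h:=\lfloor r/2\rfloor$, so that $\dim\Lambda'>(h-1)L$. Suppose every block of positive height has a closed set of size at most $h$. Take a block of largest height $q$, such a set $G$ for it, and its relation $c$. Put $q':=\max_{i\notin G}q_i$. Then $q'\le q$ and $q+q'\le L$.

Let $\Lambda'_\ell\subset\mathbb F^r$ be the projection of $\Lambda'$ onto position $\ell$ of all blocks. It is zero for $\ell\le L-q$. For $L-q<\ell\le L-q'$, its vectors are supported on $G$ and sum to zero, so its dimension is at most $h-1$.

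If $q'>0$, take a block outside $G$ of positive height, a closed set $G'$ for it with $|G'|\le h$, and its relation $c'$. Extended by zeros, $c$ and $c'$ are linearly independent. If $r$ is odd, $\mathbf 1$ is independent of them, because $|G\cup G'|<r$. All three vectors annihilate $\Lambda'_\ell$. For either parity, the last $q'$ positions therefore have $\dim\Lambda'_\ell\le2h-2$.

It follows that $\dim\Lambda'\le(h-1)(q-q')+(2h-2)q'\le(h-1)L$, a contradiction. □

Call $\Lambda_0$ *intersecting* if any two of its nonzero vectors are both nonzero on some common window. The next construction is modeled on the unique disjointness slack functions of [5]. Its pairwise intersecting supports play the role of a bramble [14].

**Proposition 9.** *Let $0<\gamma<1/2$, and suppose that either*

*(i) $\Lambda_0=\Lambda$ and $w=\lceil r/2\rceil L$, or*

*(ii) $\Lambda_0\subset\Lambda$ is intersecting and $w=\dim\Lambda_0\ge1$.*

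*Then for some $M$ there is a local $(w,\gamma)$-hard function on $\Lambda_0^M$.*

*Proof.* Let $n:=\lceil w/\gamma\rceil\dim\Lambda_0$. For every subspace $\Lambda'\subset\Lambda_0$ of codimension less than $w$, reserve a separate *slot* of $n\dim\Lambda'$ columns, and let $M$ be the total. Choose a block $j(\Lambda')$ of positive height, using Proposition 8 in case (i).

Let the columns of $Z$ be a basis of $\Lambda'$. For nonzero $y\in\mathbb F^n$, the *pattern* $Y(\Lambda',y)$ equals $(y_1Z,\dots,y_nZ)$ in the slot of $\Lambda'$ and zero elsewhere. A matrix $Y\in\Lambda_0^M$ *triggers* $\Lambda'$ if it agrees with some $Y(\Lambda',y)$ on block $j(\Lambda')$. A window is *bad* if the restriction of $Y$ to it is neither zero nor the restriction of a pattern. Define

$$F(Y):=1-\#\{\text{triggered subspaces}\}+r\cdot\#\{\text{bad windows}\}.$$

This function is local and $F(0)=1$. A pattern triggers only its own subspace and has no bad window, so $F$ vanishes on patterns. If $\dim\mathcal Z<w/\gamma$, the conditions $Y(\Lambda',y)\zeta=0$ for $\zeta\in\mathcal Z$ amount to fewer than $n$ linear equations in $y$. They have a nonzero solution, which gives the required zero of $F$.

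It remains to show $F\ge0$. Each block triggers at most one subspace, so we may assume that no window is bad. Then on each window, and hence on each block, $Y$ is supported in a single slot. We show that at most one subspace is triggered.

In case (ii), two triggered subspaces would give nonzero columns of $Y$ in different slots. These columns are both nonzero on some window, which is impossible.

In case (i), let $\Lambda'$ be triggered and put $j:=j(\Lambda')$. Let $G$ be the set of blocks of $Y$ that are nonzero in the slot of $\Lambda'$. On each block $i\in G$, the matrix $Y$ agrees with some $Y(\Lambda',y^i)$. Choose an index $u$ with $y^j_u\ne0$. The blocks of $Y$ sum to zero, so $\sum_{i\in G}y^i_u\lambda_i=0$ on $\Lambda'$.

Now let $i\in G$ and $i'\ne i$ satisfy $q_i+q_{i'}>L$. Take the window made of the first $L+1-q_i$ positions of block $i$ and the first $q_i$ positions of block $i'$. There $Y$ is nonzero in the slot of $\Lambda'$, so it agrees with a pattern of $\Lambda'$. That pattern is nonzero at position $L+1-q_{i'}\le q_i$ of block $i'$. Hence $i'\in G$.

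Thus $G$ is closed for $j$, and $|G|>r/2$. Different triggered subspaces would have disjoint sets $G$, so there is at most one. □

### 3.3. Hard Instances

*Proof of Theorem 6.* Fix $\gamma$, $L$ and $p$, to be chosen at the end. Put $b:=r^2p+1$ and $W:=4rb^N$, where $N$ is the largest integer with $W^{L+1}\le\min\{k,S-k\}$. Then $S=\Theta(b^{N(L+1)})$.

*Encoding.* Let $\Omega$ be the set of integers with $N$ base-$b$ digits, all in $\{0,\dots,rp\}$. Order $\Gamma:=\Omega^L$ lexicographically, and let $\omega$ be its largest element. For $u\in\Gamma\setminus\{0\}$, let $u^-$ be its predecessor and let $\ell(u)$ be the position of its last nonzero entry.

For $u\in\Gamma$, let $\bar u\in\mathbb F^{L\times N}$ list its digits modulo $p$. For $\mathbf u=(u^1,\dots,u^r)\in\Gamma^r$, put $\bar{\mathbf u}:=(\bar u^1,\dots,\bar u^r)$ and $\tau(\mathbf u):=\sum_ju^j$. Define

$$\mathcal U:=\{\mathbf u\in\Gamma^r:\tau(\mathbf u)=\omega\}.$$

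Adding $r$ elements of $\Omega$ causes no carries, so $\bar{\mathbf u}\in\Lambda^N$ for $\mathbf u\in\mathcal U$. Every element of $\Lambda^N$ arises in this way: lift the first $r-1$ blocks to digits in $\{0,\dots,p-1\}$, and complete each digit sum to $rp$.

*A truncated product.* For $u,u'\in\mathbb Z^L$ let

$$\nu(u):=\sum_\ell u_\ell W^{L-\ell},\qquad H(u,u'):=\sum_{\ell+\ell'\le L+1}u_\ell u'_{\ell'}W^{L+1-\ell-\ell'}.$$

The form $H$ is symmetric, bilinear and integer valued. Call $\Delta\in\mathbb Z^L\setminus\{0\}$ a *step* if $\|\Delta\|_\infty\le W/4$ and its first nonzero entry is positive. For a step, the absolute values of the later terms of $\nu(\Delta)$ sum to at most one third of its first nonzero term. Hence $\nu(\Delta)>0$ and $\sum_\ell|\Delta_\ell|W^{L-\ell}\le2\nu(\Delta)$, which gives

$$|H(\Delta,y)|\le2W\nu(\Delta)\qquad\text{whenever }\|y\|_\infty\le W/2.\tag{3}$$

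For nonzero $u,u'\in\Gamma$, the differences $u-u^-$ and $u'-u'^-$ are steps that start at positions $\ell(u)$ and $\ell(u')$. If $\ell(u)+\ell(u')>L+1$, then $H(u-u^-,u'-u'^-)=0$. Otherwise this value is positive, since its other terms total at most $(4/3)^2-1<1$ times its leading term in absolute value.

Define

$$\psi(u):=3W\nu(u)-H(u,u),\qquad f(u):=\psi(u)-2(r-1)H(u,\omega).$$

With $\Delta=u-u'$ we have

$$\psi(u)-\psi(u')=3W\nu(\Delta)-H(\Delta,u+u'),$$

$$f(u)-f(u')=3W\nu(\Delta)-H(\Delta,u+u'+2(r-1)\omega).$$

By (3), $f$ is strictly increasing on $\Gamma$. Likewise $\psi$ and $\nu$ are strictly increasing in the lexicographic order on $\{0,\dots,W/4\}^L$, which contains every $\tau(\mathbf u)$.

*Scenarios.* Let $K:=\nu(\omega)$. For all nonzero $u,u'\in\Gamma$ create

- for each $j$, exactly $f(u)-f(u^-)$ *private* scenarios $(K-\nu(u^-))e_j$;
- for each $i<j$, exactly $2H(u-u^-,u'-u'^-)$ *shared* scenarios $(K-\nu(u^-))e_i+(K-\nu(u'^-))e_j$.

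Let $x(\mathbf u)\ge0$ have coordinates $K-\nu(u^j)$. It violates such a private scenario exactly when $u^j\ge u$ in the order of $\Gamma$. It violates such a shared scenario exactly when $u^i\ge u$ or $u^j\ge u'$. By telescoping, the number of these scenarios that it violates is

$$\sum_jf(u^j)+2\sum_{i<j}\big(H(u^i,\omega)+H(\omega,u^j)-H(u^i,u^j)\big)=\psi(\tau(\mathbf u)).\tag{4}$$

So far there are $\psi(r\omega)\le W^{L+1}$ scenarios. Add $k-\psi(\omega)$ *large* scenarios $rK\mathbf 1$, and fill up to $S$ with zero scenarios. By the choice of $N$ there is at least one of each kind.

*A face.* A point of $G_D$ with a coordinate equal to $rK$ has coordinate sum at least $rK$. Every other point of $G_D$ is some $x(\mathbf u)$, and it violates all large scenarios. By (4), $x(\mathbf u)\in G_D$ exactly when $\tau(\mathbf u)\le\omega$ lexicographically. Its coordinate sum is then $rK-\nu(\tau(\mathbf u))\ge(r-1)K$. Equality holds exactly for $\mathbf u\in\mathcal U$, and these points violate exactly $k$ scenarios.

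Thus a point of $R^D$ with $\sum_jx_j=(r-1)K$ dominates a convex combination of the points $(x(\mathbf u),\mathbf 1_{v_D(x(\mathbf u))})$, $\mathbf u\in\mathcal U$. The value of $\sum_jx_j$ and the constraint $\sum_sz_s\le k$ force it to equal that combination. So every admissible $R$ has the face

$$\Phi:=\operatorname{conv}\{(x(\mathbf u),\mathbf 1_{v_D(x(\mathbf u))}):\mathbf u\in\mathcal U\}.$$

*Local functions are affine on the face.* At the points generating $\Phi$, the private variables give all indicators $[u^j\ge u]$. If $\ell(u)+\ell(u')\le L+1$, a shared variable gives $[u^i\ge u\text{ or }u^j\ge u']$. Hence the product $[u^i\ge u][u^j\ge u']$ is linear in $z$.

The constant $1$ and the indicators $[u^i\ge u]$ with $\ell(u)\le\ell$ span all functions of the first $\ell$ entries of $u^i$. Taking products, every function of one window of $\bar{\mathbf u}$ is affine in $z$. The same then holds for every local function of $\bar{\mathbf u}$.

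*Conclusion.* Take $F$ from Proposition 9(i), and note that $M$ does not depend on $N$. For each $U$, the values $F(\bar{\mathbf u}U)$ are those of an affine function that is nonnegative on $\Phi$. For large $S$, Proposition 7 with $\mathcal X=\Lambda^N$ gives

$$\operatorname{xc}(R)+1\ge\operatorname{xc}(\Phi)+1\ge|\Lambda|^{-M}p^{N(1-2\gamma)\lceil r/2\rceil L}.$$

Up to a constant factor, the right side is $S$ raised to the power

$$\lceil r/2\rceil\,(1-2\gamma)\,\frac{L}{L+1}\,\frac{\log p}{\log(r^2p+1)}.$$

This exceeds $\lceil r/2\rceil-\varepsilon$ when $\gamma$ is small and $L$ and $p$ are large. □

## 4. General Probabilities

Now let scenario $s$ have probability $\mu_s>0$. In the definitions of $G_D$ and $T$, require the violated set to have probability at most $\delta$. Replace $\sum_sz_s\le k$ by $\sum_s\mu_sz_s\le\delta$ everywhere. Proposition 1 and the statements about Net-Proj in Proposition 4 hold with the same proofs.

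**Theorem 10.** *Fix $r\ge4$ and let $\theta:=(\lceil r/2\rceil-1)(\lfloor r/2\rfloor-1)/(r-2)$.*

*(a) For arbitrary probabilities, $R^D$ has an extended formulation of size $O(S^{r-1-\theta})$.*

*(b) For fixed $\delta\in(0,1)$ and $\varepsilon>0$ and every sufficiently large $S$, some instance with $d=r$ has $\operatorname{xc}(R)\ge S^{r-1-\theta-\varepsilon}$ for every admissible $R$.*

*Proof.* (a) Use the network of Proposition 2, with $\kappa$ the least power of two that is at least $S$. Only the count of nodes changes. Call a box *split* if it has points both inside and outside $T$. Since $T$ is closed downward, each diagonal of a grid has at most one split cell. We bound the number of nodes with cubes of side $a$ in two ways.

For fixed $(I,J)$, the sets $\Theta$ are sublevel sets of one function of $t_A$, namely the probability of $V(t)\cap E(I)$. They are nested, so their number is at most one plus the number of $t_A\in I$ for which $\{t_A\}\times J$ is split. Each $t_A$ has $O(a^{|B|-1})$ split cells. This gives $O(S^{|A|}a^{|B|-1})$ nodes.

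Alternatively, $O((S/a)^{|A|}a^{|B|})=O(S^{|A|})$ nodes have $\Theta=I$. Every other node comes from some $t_B$ for which $I\times\{t_B\}$ is split. There are $O(S^{|B|}(S/a)^{|A|-1})$ such pairs $(I,t_B)$.

Use the first bound for $a\le S^{(|B|-1)/(r-2)}$ and the second for larger $a$. Both geometric sums are $O(S^{r-1-\theta})$. The source arcs and the remaining $O(S^{|A|}\log S)$ nodes are absorbed, because $r-1-\theta>|A|$.

(b) We cut the face $\Phi$ down to an intersecting subspace. Let $c:=\lfloor\theta L\rfloor$ and take $p>2^rL$.

The vectors of $\Lambda$ supported on a nonempty set $G$ of blocks, with heights at most $q$, form a subspace of dimension $(|G|-1)q$. If this dimension is at most $c$, a random linear map $\Pi:\mathbb F^{rL}\to\mathbb F^c$ fails to be injective on the subspace with probability less than $1/(p-1)$. So some $\Pi$ is injective on all such subspaces. Put $\Lambda_0:=\Lambda\cap\ker\Pi$. Its dimension is at least $(r-1-\theta)L$.

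Suppose two nonzero vectors of $\Lambda_0$ share no window. Their block supports $G,G'$ are then disjoint and have at least two elements each, and their largest heights satisfy $q+q'\le L$. By the choice of $\Pi$, both $(|G|-1)q$ and $(|G'|-1)q'$ exceed $\theta L$. Hence

$$q+q'>\theta L\Big(\frac1{|G|-1}+\frac1{|G'|-1}\Big)\ge\theta L\Big(\frac1{\lceil r/2\rceil-1}+\frac1{\lfloor r/2\rfloor-1}\Big)=L.$$

This contradiction shows that $\Lambda_0$ is intersecting.

Write $\Pi\lambda=\sum_j\Pi_j\lambda_j$. For $u\in\Gamma$, let $\chi_j(u)$ be the integer whose $cN$ base-$rp$ digits are the entries of $\Pi_j\bar u$, read in $\{0,\dots,p-1\}$. Note that $\chi_j(0)=\chi_j(\omega)=0$. The sum $\chi(\mathbf u):=\sum_j\chi_j(u^j)$ has no carries, so it determines $\Pi\bar{\mathbf u}$. When $\Pi\bar{\mathbf u}=0$, it takes at most $r^{cN}$ values. Hence, for some $\chi_0$, the set $\mathcal U_0:=\{\mathbf u\in\mathcal U:\chi(\mathbf u)=\chi_0\}$ maps onto a subset $\mathcal X\subset\Lambda_0^N$ of density at least $r^{-cN}$.

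Perturb the instance of Section 3.3 with a small $\eta>0$.

- In row $j$, replace each value $K-\nu(u)$ by $K-\nu(u)-\eta\chi_j(u)$, both in the scenarios and in $x(\mathbf u)$.
- For each $j$ and $u\neq0$, add $\eta(\chi_j(u)-\chi_j(u^-))$ to the probability of one corresponding private scenario. These changes sum to zero.
- Move probability $\delta-k/S-\eta\chi_0$ from one zero scenario to one large scenario.

Since $0\le\delta-k/S<1/S$, all probabilities stay positive for small $\eta$. The violated sets do not change. Now $x(\mathbf u)$ has coordinate sum $rK-\nu(\tau(\mathbf u))-\eta\chi(\mathbf u)$ and violation probability

$$\delta+\frac{\psi(\tau(\mathbf u))-\psi(\omega)}S+\eta(\chi(\mathbf u)-\chi_0).$$

For small $\eta$, it lies in $G_D$ exactly when $\tau(\mathbf u)<\omega$, or $\tau(\mathbf u)=\omega$ and $\chi(\mathbf u)\le\chi_0$. The coordinate sum is therefore minimized over $G_D$ exactly on $\mathcal U_0$, where the violation probability equals $\delta$. As before, these points generate a face of every admissible $R$, and local functions are affine on it.

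Propositions 7 and 9(ii) give

$$\operatorname{xc}(R)+1\ge|\Lambda_0|^{-M}r^{-cN}p^{N(1-2\gamma)(r-1-\theta)L}.$$

Recall that $S=\Theta(b^{N(L+1)})$. Choosing $\gamma$ small, then $L$ large, and then $p$ large makes the exponent of $S$ exceed $r-1-\theta-\varepsilon$. □

## 5. Future Work

For equal probabilities, the exponent of $\operatorname{conv}(Q^D)$ lies between $\lceil r/2\rceil$ and $r/2+1$, and we do not know its value even for $r=2$. Our lower bounds rely on the $z$ variables, so they leave open whether Corollary 5 can be improved. We have also not tested the formulations computationally. Their constants grow quickly with $r$, and our size measure does not count nonzero coefficients, so any practical gain remains to be established.
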